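\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short convergence proof of randomized progressive iterative
approximation for full-rank curve and surface fittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized progressive iterative approximation (RPIA) fits a curve or a
tensor-product surface by moving one random block of control points at a time.
Wu and Liu proved that it converges in expectation to the least-squares fit when
the collocation matrices have full column rank. Under the same assumption, we
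give a short proof that covers curves and surfaces with one estimate. The
Cauchy--Schwarz inequality bounds from below the decrease of the squared residual
in one step, and adding these bounds forces the normal equations to hold in the
limit. The proof needs no eigenvalues, singular values, matrix powers or
Kronecker products. It also gives mean-square and almost sure convergence.

\medskip\noindent
\textbf{Key words:} Data fitting, progressive iterative approximation,
least-squares, randomized block coordinate descent.
\end{abstract}

\section{Introduction}

Fitting a spline to measured points is a basic task of geometric design.
Progressive iterative approximation (PIA) carries it out by repeatedly moving the
control points according to the differences between the data and the current
shape; see \cite{LBW} and the survey \cite{LMD}. The least-squares version of
Deng and Lin \cite{DL} moves every control point in every step. Wu and Liu
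\cite{WL} proposed a randomized version, RPIA, which moves only one block. Their
main result \cite[Theorems 4.1 and 4.2]{WL} is that the RPIA curves and surfaces
converge in expectation to the least-squares fit, provided that the collocation
matrices have full column rank.

The proofs of this result that we know are of two types. The first type follows
the mean of the error. Wu and Liu derive a linear recursion for it, solve the
recursion by matrix powers, and bound a spectral radius. For surfaces they give a
second proof, based on vectorization and Kronecker products. Cen, Zhang and Zhong
\cite{CZZ} take the same route for a regularized RPIA. The shortest argument of
this type known to us is due to Du and Sun \cite[Theorem 5]{DS}, whose block
Gauss--Seidel method, with one row block and unit step size, is the RPIA curve
iteration. It rests on a lemma about matrix powers that comes from the singular
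value decomposition.

The second type follows the mean square of the error, as Leventhal and Lewis
\cite{LL} did for single coordinates. The closest work to ours is that of Du, Si
and Sun \cite[Lemma 6]{DSS}, whose auxiliary sequence, with unit step size, is
the residual of RPIA curve fitting. They subtract the optimal residual, show by
induction that the difference stays in the range of the matrix, prove a one-step
inequality, and turn it into a contraction by means of the smallest nonzero
singular value. Both \cite{DS} and \cite{DSS} can be applied to surfaces after
vectorization. Recent work on more general sampling rules \cite{XY} also proceeds
through a contraction factor given by an eigenvalue.

Both types thus establish a contraction, and this is where spectral theory
enters. The convergence theorem does not need a contraction. The squared residual
is nonnegative, so its successive decreases have a finite sum, and this already
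suffices. The resulting proof has two features.

\begin{enumerate}
\item[(1)] \textsf{No spectral argument.} We use one application of the
Cauchy--Schwarz inequality, one average and one telescoping sum. No recursion for
the error is formed. The least-squares solution and the full-rank assumption are
used only at the end, to solve the normal equations.
\item[(2)] \textsf{One estimate for curves and surfaces.} We work directly with
the matrix of control points, a curve being the case of a single column. In the
full-rank case we obtain convergence in expectation, in mean square and almost
surely at the same time.
\end{enumerate}

The ingredients are not ours. For curves, the one-step inequality
\eqref{eq:descent} below appears in a sharper form in \cite{DSS}, and for single
coordinates it goes back to \cite{LL}. Summing one-step decreases is the
classical argument for the gradient method \cite[Section 1.2.3]{Nes}.
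Mean-square convergence can also be deduced from \cite{DSS}. Our contribution is
the shorter route to the theorem of \cite{WL}, and it invokes none of these
results.

Section \ref{sec:method} recalls the RPIA method. Section \ref{sec:conv} contains
the proof, followed by remarks that compare it with the earlier ones. Section
\ref{sec:end} concludes.

\section{The RPIA method}\label{sec:method}

We write $[\ell]=\{0,1,\dots,\ell\}$. For real matrices and vectors,
$\ip{M}{N}=\operatorname{tr}(M^TN)$, and $\|M\|=\ip{M}{M}^{1/2}$ is the Frobenius
norm. The Cauchy--Schwarz inequality, applied to each entry of a product, gives
$\|MN\|\le\|M\|\,\|N\|$. The initial control points are arbitrary but fixed, and
the random choice in each step is independent of the earlier ones.

\subsection{The case of curves}

Let $q_h\in\R^d$ be data points with parameters $x_h$, $h\in[m]$. Let
$\{\mu_i:i\in[n]\}$ be a blending basis, with collocation matrix
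$A=[\mu_i(x_h)]_{h\in[m],\,i\in[n]}$. The $k$th curve is
\[
 \mathrm{C}^{(k)}(x)=\sum_{i=0}^n\mu_i(x)\,p_i^{(k)}.
\]
Fix a partition of $[n]$ into nonempty blocks $I$, and let $A_I$ consist of the
columns of $A$ indexed by $I$. RPIA \cite[Algorithm 3.1]{WL} draws a block $I$
with probability $\|A_I\|^2/\|A\|^2$ and sets
\[
 p_i^{(k+1)}=p_i^{(k)}+\frac{1}{\|A_I\|^2}
 \sum_{h=0}^m\mu_i(x_h)\bigl(q_h-\mathrm{C}^{(k)}(x_h)\bigr),\qquad i\in I.
\]
The control points outside $I$ do not move.

\subsection{The case of surfaces}

Let $Q_{hl}\in\R^3$ be data points with parameters $(x_h,y_l)$, $h\in[m]$,
$l\in[p]$. Let $\{\nu_j:j\in[n]\}$ be a second blending basis, and put
$B=[\nu_j(y_l)]_{j\in[n],\,l\in[p]}$, so that $B^T$ is its collocation matrix.
The $k$th surface is
\[
 \mathrm{S}^{(k)}(x,y)=\sum_{i=0}^n\sum_{j=0}^n\mu_i(x)\nu_j(y)\,P_{ij}^{(k)}.
\]
Fix a second partition of $[n]$ into nonempty blocks $J$, and let $B_J$ consist
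of the rows of $B$ indexed by $J$. RPIA \cite[Algorithm 3.2]{WL} draws $I$ as
before, independently draws $J$ with probability $\|B_J\|^2/\|B\|^2$, and sets
\[
 P_{ij}^{(k+1)}=P_{ij}^{(k)}+\frac{1}{\|A_I\|^2\|B_J\|^2}
 \sum_{h=0}^m\sum_{l=0}^p\mu_i(x_h)\nu_j(y_l)
 \bigl(Q_{hl}-\mathrm{S}^{(k)}(x_h,y_l)\bigr)
\]
for $(i,j)\in I\times J$. Again the other control points do not move.

\begin{remark}\label{rem:form}
The iterations and the least-squares problems treat each Cartesian coordinate
separately. Fix one coordinate, and collect its values at the control points and
at the data points in matrices $X^{(k)}$ and $Q$. Put
\[
 R^{(k)}=Q-AX^{(k)}B,\qquad G^{(k)}=A^TR^{(k)}B^T,
\]
\[
 w_{IJ}=\|A_I\|^2\|B_J\|^2,\qquad w=\|A\|^2\|B\|^2.
\]
A step of the surface iteration draws $(I,J)$ with probability $w_{IJ}/w$ and
changes only the $I\times J$ submatrix of $X^{(k)}$, by
\begin{equation}\label{eq:step}
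 X^{(k+1)}_{IJ}=X^{(k)}_{IJ}+G^{(k)}_{IJ}/w_{IJ},
 \qquad G^{(k)}_{IJ}=A_I^TR^{(k)}B_J^T.
\end{equation}
The curve iteration is \eqref{eq:step} with the $1\times1$ matrix $B=[1]$ and the
single block $J=\{0\}$; then $X^{(k)}$ and $Q$ are columns. Throughout, we assume
that every $w_{IJ}$ is positive. This is automatic when $A$ and $B^T$ have full
column rank.
\end{remark}

\section{Convergence analyses of RPIA}\label{sec:conv}

The normal equations of the fitting problem say that $G^{(k)}=0$. We show that
they hold in the limit, and then solve them. Each iterate takes finitely many
values, so its expectation is a finite sum.

\subsection{The basic estimate}

\begin{lemma}\label{lem:main}
For matrices $A$ and $B$ with all $w_{IJ}>0$, the iteration \eqref{eq:step}
satisfies
\[
 \sum_{k=0}^\infty\E\|G^{(k)}\|^2\le w\,\|R^{(0)}\|^2.
\]
\end{lemma}

\begin{proof}
If $(I,J)$ is drawn at step $k$, then $R^{(k+1)}=R^{(k)}-U$ with
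$U=A_IG^{(k)}_{IJ}B_J/w_{IJ}$. By $\|MN\|\le\|M\|\,\|N\|$ and the formula for
$G^{(k)}_{IJ}$ in \eqref{eq:step},
\[
 \|U\|^2\le\|G^{(k)}_{IJ}\|^2/w_{IJ}=\ip{R^{(k)}}{U}.
\]
Hence
\begin{equation}\label{eq:descent}
 \|R^{(k)}\|^2-\|R^{(k+1)}\|^2=2\ip{R^{(k)}}{U}-\|U\|^2
 \ge\|G^{(k)}_{IJ}\|^2/w_{IJ}.
\end{equation}
The pair $(I,J)$ has probability $w_{IJ}/w$, and the submatrices $G^{(k)}_{IJ}$
tile $G^{(k)}$. So, given the earlier draws, the right-hand side has mean
$\sum_{I,J}\|G^{(k)}_{IJ}\|^2/w=\|G^{(k)}\|^2/w$. Therefore
\begin{equation}\label{eq:mean}
 \E\|G^{(k)}\|^2\le w\bigl(\E\|R^{(k)}\|^2-\E\|R^{(k+1)}\|^2\bigr).
\end{equation}
Summed over $k=0,\dots,K$, the right-hand side telescopes and is at most
$w\|R^{(0)}\|^2$.
\end{proof}

\subsection{The case of curves}

\begin{theorem}\label{thm:curve}
Suppose that $A$ has full column rank, and let $\mathrm{C}^*$ be the
least-squares fitting curve. For any initial control points and any partition,
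the control points of the RPIA curve $\mathrm{C}^{(k)}$ converge to those of
$\mathrm{C}^*$ in expectation, in mean square and almost surely. In the same
three senses, $\mathrm{C}^{(k)}(x)\to\mathrm{C}^*(x)$ for every $x$.
\end{theorem}

\begin{proof}
In each coordinate, the least-squares solution $X^*$ satisfies $A^TAX^*=A^TQ$.
Thus $X^*-X^{(k)}=(A^TA)^{-1}G^{(k)}$, and Lemma \ref{lem:main} with $B=[1]$ gives
\begin{equation}\label{eq:sum}
 \sum_{k=0}^\infty\E\|X^{(k)}-X^*\|^2<\infty.
\end{equation}
In particular,
\[
 \|\E X^{(k)}-X^*\|^2\le\E\|X^{(k)}-X^*\|^2\to0,
\]
which is convergence in expectation and in mean square. The nonnegative series
$\sum_k\|X^{(k)}-X^*\|^2$ has finite expectation, so it is finite almost surely,
and then its terms tend to zero. Finally, $\mathrm{C}^{(k)}(x)$ is a fixed linear
combination of the control points.
\end{proof}

\subsection{The case of surfaces}

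\begin{theorem}\label{thm:surface}
Suppose that $A$ and $B^T$ have full column rank, and let $\mathrm{S}^*$ be the
least-squares fitting surface. For any initial control points and any two
partitions, the control points of the RPIA surface $\mathrm{S}^{(k)}$ converge to
those of $\mathrm{S}^*$ in expectation, in mean square and almost surely. In the
same three senses, $\mathrm{S}^{(k)}(x,y)\to\mathrm{S}^*(x,y)$ for every $(x,y)$.
\end{theorem}

\begin{proof}
The normal equations are now $A^TAX^*BB^T=A^TQB^T$. Thus
\[
 X^*-X^{(k)}=(A^TA)^{-1}G^{(k)}(BB^T)^{-1}.
\]
Lemma \ref{lem:main} again gives \eqref{eq:sum}, and the conclusions follow from
it as before.
\end{proof}

Theorems \ref{thm:curve} and \ref{thm:surface} contain Theorems 4.1 and 4.2 of
\cite{WL}. The following remarks are not part of their proofs.

\begin{remark}
The table lists the steps that each argument needs to cover both curves and
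surfaces. Every one of them also averages over the random block and uses the
normal equations.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & \cite{WL} & \cite{DS} & \cite{DSS} & Here\\
\hline
Recursion for the error & yes & yes & yes & no\\
Powers of an iteration matrix & yes & yes & no & no\\
Restriction to the range of a matrix & no & yes & yes & no\\
Eigenvalue or singular value bound & yes & yes & yes & no\\
Kronecker product for surfaces & yes & yes & yes & no\\
One-step descent inequality & no & no & yes & yes\\
\hline
Convergence obtained & mean & mean & mean square & mean square\\
\hline
\end{tabular}
\end{center}
The cited arguments of \cite{DS,DSS} allow other step sizes and rank-deficient
matrices, and all three earlier arguments give a geometric rate. The theorem of
\cite{WL} asserts no rate, and this is what allows the spectral step to be
dropped.
\end{remark}

\begin{remark}
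A geometric rate can be recovered by putting the spectral step back. Assume that
$A$ and $B^T$ have full column rank, with smallest singular values $\sigma_A$ and
$\sigma_B$. Put $Z^{(k)}=A(X^*-X^{(k)})B$. The normal equations give
\[
 \|R^{(k)}\|^2=\|Q-AX^*B\|^2+\|Z^{(k)}\|^2,\qquad G^{(k)}=A^TZ^{(k)}B^T.
\]
The columns of $Z^{(k)}$ lie in the column space of $A$, and its rows lie in the
row space of $B$. Hence $\|G^{(k)}\|\ge\sigma_A\sigma_B\|Z^{(k)}\|$, and
\eqref{eq:mean} yields
\[
 \E\|Z^{(k)}\|^2\le\bigl(1-\sigma_A^2\sigma_B^2/w\bigr)^k\,\|Z^{(0)}\|^2.
\]
For curves, this is the argument of \cite{LL,DSS}.
\end{remark}

\begin{remark}
Lemma \ref{lem:main} bounds the very quantity that is used to stop the iteration
in \cite[Section 5]{WL}. With $t$ running over the Cartesian coordinates, that
quantity is
\[
 E_k=\frac{\sum_t\|G_t^{(k)}\|^2}{\sum_t\|G_t^{(0)}\|^2},
\]
where we assume that the denominator is nonzero. Let $T_\varepsilon$ be the first
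$k$ with $E_k<\varepsilon$. Since $\varepsilon T_\varepsilon\le\sum_kE_k$, the
lemma gives
\[
 \E\,T_\varepsilon\le
 \frac{w\sum_t\|R_t^{(0)}\|^2}{\varepsilon\sum_t\|G_t^{(0)}\|^2}.
\]
This bound requires $w_{IJ}>0$ for all blocks, but no rank assumption.
\end{remark}

\section{Concluding remarks}\label{sec:end}

On average, a step of RPIA lowers the squared residual by at least a fixed
multiple of the squared defect in the normal equations. The total decrease is
finite, so the defect tends to zero. When the collocation matrices have full
column rank, the control points therefore tend to the least-squares ones, for
curves and surfaces alike. Nothing specific to B-splines was used. Without the
rank assumption, Lemma \ref{lem:main} still shows that the normal equations hold
in the limit as long as the blocks are nonzero, but we make no claim here about
the control points in that case.

\begin{thebibliography}{99}

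\bibitem{CZZ} D. Cen, W. Zhang and J. Zhong,
\emph{A randomized progressive iterative regularization method for data fitting
problems}, arXiv:2506.03526 (2025).

\bibitem{DL} C. Deng and H. Lin,
\emph{Progressive and iterative approximation for least squares B-spline curve
and surface fitting}, Comput.-Aided Des. 47, 32--44 (2014).

\bibitem{DSS} K. Du, W.-T. Si and X.-H. Sun,
\emph{Randomized extended block Kaczmarz for solving least squares},
arXiv:2001.04179 (2020).

\bibitem{DS} K. Du and X.-H. Sun,
\emph{A doubly stochastic block Gauss--Seidel algorithm for solving linear
equations}, arXiv:1912.13291.

\bibitem{LL} D. Leventhal and A. S. Lewis,
\emph{Randomized methods for linear constraints: convergence rates and
conditioning}, Math. Oper. Res. 35, 641--654 (2010).

\bibitem{LBW} H. Lin, H. Bao and G. Wang,
\emph{Totally positive bases and progressive iteration approximation},
Comput. Math. Appl. 50, 575--586 (2005).

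\bibitem{LMD} H. Lin, T. Maekawa and C. Deng,
\emph{Survey on geometric iterative methods and their applications},
Comput.-Aided Des. 95, 40--51 (2018).

\bibitem{Nes} Y. Nesterov,
\emph{Introductory Lectures on Convex Optimization: A Basic Course},
Kluwer (2004).

\bibitem{WL} N.-C. Wu and C. Liu,
\emph{Randomized progressive iterative approximation for B-spline curve and
surface fittings}, arXiv:2212.06398 (2022).

\bibitem{XY} D.-Y. Xie and X. Yang,
\emph{On randomized batch-sampling coordinate descent methods for solving linear
least-squares problems}, arXiv:2610.04685 (2026).

\end{thebibliography}

\end{document}
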